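# Data-driven efficient score tests for deconvolution with a completely unknown noise law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a hypothesis about the density of a bounded signal from one sample corrupted by additive noise. The null density is any positive absolutely continuous density on a compact interval. The noise law is unknown and is restricted only by a tail condition. We find the efficient scores of this model and construct a data-driven test whose level is asymptotically correct uniformly in the noise. If the characteristic functions of the noise and of the null density have no common zero, the test is consistent against every other distribution on the interval. For ordinary smooth noise it attains the adaptive minimax rate of the problem with known noise. For normal noise it attains the minimax rate, which is slower than with known noise. It is also efficient at intermediate levels in every bounded direction of alternatives.

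## 1. Introduction

A goodness-of-fit statistic can be built from a distance between the data and the hypothesis, or from the scores of a family of alternatives. The second method goes back to Neyman (1937). Ledwina (1994) let the data choose the number of scores, and Inglot and Ledwina (1996) showed that the resulting test is efficient in infinitely many directions.

In deconvolution the variable of interest is seen only after independent noise has been added. Langovoy (2007a) introduced data-driven score tests for this problem. His main theorem allows an unknown noise density. It gives consistency against those alternatives under which one of $d$ efficient scores has nonzero mean, where $d$ is fixed. The level is established when the noise belongs to a given regular parametric family. No rate of separation is obtained, and optimality in infinitely many directions is stated as an expectation. Langovoy (2007b) lets the dimension grow, and Pommeret (2009) gives another data-driven test for known noise.

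Optimal rates are known for tests based on distances. Butucea (2007) found the minimax rates for known noise. For signals of smoothness $\beta$ and known noise of polynomial smoothness $\sigma$, Butucea, Matias and Pouet (2009) found the adaptive rate
$$\bigl(\sqrt{\log\log n}\,/\,n\bigr)^{2\beta/(4\beta+4\sigma+1)}. \tag{1}$$
Butucea, Matias and Pouet (2008) treat stable noise with an unknown index. Nonparametric noise has been studied mainly in estimation, using a sample of the noise (Johannes, 2009), symmetry (Delaigle and Hall, 2016), or several coordinates with independent noises (Gassiat, Le Corff and Lehéricy, 2022).

The closest result is that of Schluttenhofer and Johannes (2020). Their adaptive test of uniformity on the circle does not depend on the noise, because the uniform law is invariant under rotations. For a uniform null density, reduction modulo 1 leads to their setting, and our upper bounds on the rates are then essentially theirs. Other null densities have no such invariance.

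In this paper we remove the parametric noise model from Langovoy's theorem, for every positive absolutely continuous null density on a compact interval. We need neither symmetry nor auxiliary data. We obtain consistency against all alternatives on the interval, optimal rates, and efficiency in every bounded direction, all with one test. Langovoy's parametric setting also admits null densities outside our class, and we do not cover those. Remark 6 shows that some restriction on the null density is unavoidable.

Our scores are the exponentials whose frequencies are the complex zeros of the null characteristic function. Zeros of Fourier transforms were used for blind deconvolution of images by Lane and Bates (1987). Lemmas 1 and 2 belong to the classical theory of nonharmonic Fourier series (see Young, 1980), and Proposition 3 is a weighted form of the expansion of mean-periodic functions (Schwartz, 1947). We prove the versions that we need. Testing without inverting the convolution is advocated by Laurent, Loubes and Marteau (2011). Our penalty is modelled on that of Guerre and Lavergne (2005).

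Section 2 states the assumptions. Section 3 identifies the efficient scores, and Section 4 builds statistics from them. Section 5 gives the selection rule and the null distribution. Section 6 contains the main theorem, and Section 7 the optimality results. Proofs are in the Appendix.

## 2. Notation and basic assumptions

We observe
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where all $X_i$ and $\varepsilon_i$ are independent, $X_i$ has law $F$, and $\varepsilon_i$ has an unknown law $H$. The null hypothesis is $F=F_0$, where $F_0$ has density $f_0$. We write $P_{F,H}$ and $E_{F,H}$, or $P_{0,H}$ and $E_{0,H}$ under the null hypothesis.

For a measure or integrable function $\nu$, put $\varphi_\nu(z)=\int e^{izx}\,d\nu(x)$, and let $\varphi_0=\varphi_{f_0}$. Throughout we assume:

⟨**A1**⟩ $f_0$ vanishes outside $[0,1]$, and on $[0,1]$ it is absolutely continuous and strictly positive.

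Let $\Lambda$ be the set of complex zeros of the entire function $\varphi_0$. Put $\lambda=\log(f_0(1)/f_0(0))$ and $\zeta_k=2\pi k+i\lambda$.

**Lemma 1.** *Apart from finitely many points, $\Lambda$ consists of simple zeros $z_k$, $|k|\ge k_0$, with $z_k-\zeta_k\to0$ and $|\varphi_0'(z_k)|\ge c/|z_k|$. For all large integers $k$,*
$$|\varphi_0(z)|\ge c\,|z|^{-1}\max(1,e^{-\operatorname{Im}z})\qquad\text{on the circle } |z|=(2k+1)\pi. \tag{2}$$

Thus $b_0=\sup_{z\in\Lambda}|\operatorname{Im}z|$ is finite. Fix $b>b_0$ and $M>1$, and put $w(y)=e^{b|y|}$. The only assumption on the noise under the null hypothesis is:

⟨**A2**⟩ $H$ belongs to the class $\mathcal H_M$ of probability laws with $\int w^4\,dH\le M$.

The noise need not have a density or mean zero. The test statistic uses neither $b$ nor $M$.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms. The Sobolev norm on the line is given by $\|\delta\|_{s,\mathbb R}^2=(2\pi)^{-1}\int(1+t^2)^s|\varphi_\delta(t)|^2dt$. For $\delta$ on $(0,1)$, $\|\delta\|_s$ is the smallest such norm of an extension. The smooth alternatives are
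$$\mathcal F(\beta,L,\rho)=\{\text{densities } f \text{ on }[0,1]:\ \|f-f_0\|_\beta\le L,\ \|f-f_0\|\ge\rho\}.$$
Put $\ell_n=\log\log n$. Positive constants $c,C$ depend only on the objects held fixed in the statement at hand. They never depend on $n$ or on the cutoff $T$ introduced below.

## 3. Efficient scores

The function $\varphi_0$ is positive on the imaginary axis, and its zeros come in pairs $z,-\bar z$. For each $z\in\Lambda$ with $\operatorname{Re}z>0$ and multiplicity $\operatorname{ord}(z)$, take the functions
$$y^r\operatorname{Re}e^{izy},\qquad y^r\operatorname{Im}e^{izy},\qquad 0\le r<\operatorname{ord}(z).$$
List them as $\psi_1,\psi_2,\dots$ in order of nondecreasing $|z|$. Let $\Psi_T$ be the vector of those with $|z|\le T$. For $T\ge1$ it has at most $CT$ coordinates, and $|\Psi_T(y)|^2\le CTw(y)^2$.

The binomial formula gives
$$\Psi_T(x+t)=A_T(t)\Psi_T(x),\qquad A_T(t)^{-1}=A_T(-t),\qquad \|A_T(t)\|\le Cw(t). \tag{3}$$
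Here $A_T(t)$ is block diagonal. In complex notation, the block of $z$ is triangular with entries $\binom rl t^{r-l}e^{izt}$. Since $\int\Psi_Tf_0=0$,
$$\int\psi_j(x+t)f_0(x)\,dx=0\qquad\text{for all } t\in\mathbb R. \tag{4}$$
So under the null hypothesis $\psi_j(Y)$ has mean zero, whatever the noise. More generally,
$$E_{F,H}\Psi_T(Y)=\bar A_T\int\Psi_T\,d(F-F_0),\qquad \bar A_T=\int A_T(t)\,dH(t). \tag{5}$$
The block of $z$ in $\bar A_T$ is triangular with diagonal entries $\varphi_H(z)$.

**Example 1.** Let $f_0(x)$ be proportional to $e^{\lambda x}$ on $[0,1]$. Then $\Lambda=\{2\pi k+i\lambda:k\ne0\}$. The functions $\psi_j$ are $e^{-\lambda y}\cos2\pi ky$ and $e^{-\lambda y}\sin2\pi ky$, $k\ge1$.

For real $\delta\in L^2(0,1)$, put $N_T(\delta)=|\int\Psi_T\delta|$ and $N_\infty(\delta)=\lim_TN_T(\delta)$.

**Lemma 2.**

1. *Let $\nu$ be a finite signed measure on $[0,1]$ with total mass zero and no negative atoms. If $\int\psi_j\,d\nu=0$ for all $j$, then $\nu=0$.*
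2. *If $\int\delta=0$, then $N_\infty(\delta)\ge c\|\delta\|$. For $0\le s<1/2$, $T\ge1$ and any $\delta$, we have $N_\infty(\delta)^2-N_T(\delta)^2\le CT^{-2s}\|\delta\|_s^2$.*
3. *The map $a\mapsto\sum a_j\psi_j$ is an isomorphism of $\ell^2$ onto the orthogonal complement of $f_0$ in $L^2(0,1)$.*

Part 3 and (3) give
$$c\,w(t)^{-2}|a|^2\le\int_0^1\langle a,\Psi_T(x+t)\rangle^2dx\le Cw(t)^2|a|^2. \tag{6}$$
Put $\Sigma_T=E_{0,H}\Psi_T(Y)\Psi_T(Y)^\top$. Conditioning on $\varepsilon$, and using (6) and the pointwise bound on $\Psi_T$, we obtain uniformly over $\mathcal H_M$
$$cI\le\Sigma_T\le CI,\qquad E_{0,H}\langle a,\Psi_T(Y)\rangle^4\le CT|a|^4,\qquad E_{0,H}|\Psi_T(Y)|^4\le CT^2. \tag{7}$$

A *direction* is a bounded function $u$ on $[0,1]$ with $\int uf_0=0$ and $\|u\|>0$. Let $g=f_0*H$. The signal density $f_0(1+\theta u)$ produces the observed density $g(1+\theta\dot l_u)$, where
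$$\dot l_u(Y)=E_{0,H}[u(X)\mid Y].$$
Likewise, for bounded $v$ with $\int v\,dH=0$, the noise $(1+\theta v)H$ has the *nuisance score* $Bv(Y)=E_{0,H}[v(\varepsilon)\mid Y]$. Let $\mathcal S$ be the closed span of the $\psi_j$ in $L^2(g)$.

**Proposition 3.** *Suppose the support of $H\in\mathcal H_M$ is a nondegenerate interval, bounded or not. Then $\mathcal S$ is the orthogonal complement of the nuisance scores among the mean-zero functions in $L^2(g)$.*

For such $H$, the efficient score $l_u^*$ in the sense of Bickel et al. (1993) is therefore the projection of $\dot l_u$ on $\mathcal S$. The efficient information is $I_u^*=\int (l_u^*)^2g$. Put
$$m_T(u)=E_{0,H}[\dot l_u\Psi_T]=\bar A_T\int\Psi_Tuf_0,\qquad a_T(u)=\Sigma_T^{-1}m_T(u).$$
The function $\langle a_T(u),\Psi_T\rangle$ is the projection of $\dot l_u$ on the span of $\Psi_T$. Hence, as $T\to\infty$,
$$\langle a_T(u),\Psi_T\rangle\to l_u^*\ \text{ in }L^2(g),\qquad\langle a_T(u),m_T(u)\rangle\to I_u^*. \tag{8}$$
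By (7), $|a_T(u)|$ and $|m_T(u)|$ stay bounded. If $\varphi_H$ has no zero in $\Lambda$, Lemma 2 shows that $I^*_u>0$ for every direction.

## 4. Efficient score test

Choose a direction $u_0$ of primary interest. To estimate $m_T(u_0)$, we use a vector function $\Xi_T$ such that
$$\int\Xi_T(x+t)f_0(x)\,dx=\int\Psi_T(x+t)u_0(x)f_0(x)\,dx\qquad\text{for all }t.$$
Such a function exists. Indeed, if $p=\operatorname{ord}(z)$, the operation on the left sends $y^{p+r}e^{izy}$ to $e^{izt}$ times a polynomial of degree exactly $r$. So the block of $z$ has a unique solution in the span of $y^{p+r}e^{izy}$, $0\le r<p$. For a simple zero it consists of the real and imaginary parts of
$$iy\,e^{izy}\,\varphi_{u_0f_0}(z)/\varphi_0'(z).$$
Thus $E_{0,H}\Xi_T(Y)=m_T(u_0)$, and Lemma 1 gives $|\Xi_T(y)|\le CT^{3/2}w(y)$.

Take $n$ large enough that $\Psi_{\log n}$ is not empty. The first $n_0=\lfloor n/\log n\rfloor$ observations form a pilot sample, and $n_1=n-n_0$.

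**Definition 1.** With $T=\log n$, let $\hat\Sigma$, $\hat m$ and $\hat\mu$ be the pilot averages of $\Psi_T\Psi_T^\top$, $\Xi_T$ and $\Psi_T$. Using the Moore–Penrose inverse, put
$$\hat l_1=\langle\hat\Sigma^{-1}\hat m,\Psi_T\rangle,\qquad \hat l_2=\langle\hat\Sigma^{-1}\hat\mu,\Psi_T\rangle.$$
If either function is identically zero, replace it by $\psi_1$. The *efficient score statistics* are
$$W_k=\Bigl(\sum_{i>n_0}\hat l_k(Y_i)\Bigr)^2\Big/\sum_{i>n_0}\hat l_k(Y_i)^2,\qquad k=1,2,$$
with $0/0=0$.

So $W_1$ looks in the prescribed direction, and $W_2$ in the direction suggested by the pilot sample. The remaining statistics detect departures that are spread over many scores.

**Definition 2.** Put $K_T(y,y')=\langle\Psi_T(y),\Psi_T(y')\rangle$ and, using the whole sample,
$$Q_T=\sum_{i<j}K_T(Y_i,Y_j),\qquad \hat v_T=\binom n2^{-1}\sum_{i<j}K_T(Y_i,Y_j)^2,\qquad Z_T=\frac{Q_T}{n\sqrt{T+\hat v_T}}.$$
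For $3\le k\le d(n)=\lfloor\log_2(n^2/\log n)\rfloor$, let $W_k=\min(Z_{2^k},\log n)$.

The truncation at $\log n$ is needed only when the level tends to zero.

## 5. Selection rule

**Definition 3.** Put $\pi(1,n)=0$ and $\pi(k,n)=6\sqrt{\log(k\log n)}$ for $k\ge2$. The *selection rule* $S$ is the smallest maximizer of $W_k-\pi(k,n)$ over $1\le k\le d(n)$. The *data-driven test* of level $\alpha\in(0,1)$ rejects when $W_S$ exceeds the upper $\alpha$-quantile $q_\alpha$ of $\chi^2_1$.

The penalties lie between $0$ and $C\sqrt{\ell_n}$. Hence
$$W_S\ge\max_kW_k-C\sqrt{\ell_n}. \tag{9}$$

**Theorem 4.** *Under the null hypothesis, the following hold uniformly over $H\in\mathcal H_M$.*

1. *$P_{0,H}(S>1)\to0$, and the distribution function of $W_S$ converges uniformly to that of $\chi_1^2$.*
2. *If $t_n>\log n$ and $t_n=o(n/\log n)$, then $P_{0,H}(W_S\ge t_n)\le\exp\{-(1-o(1))t_n/2\}$.*

## 6. Consistency of tests

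For a positive nonincreasing function $\gamma$ on $[0,\infty)$, define
$$\mathcal H_M(\gamma)=\{H\in\mathcal H_M:\ |\varphi_H(z)|\ge\gamma(|z|)\text{ for all }z\in\Lambda\},$$
$$\rho_n(\beta,\gamma)=\min_{3\le k\le d(n)}\Bigl\{2^{-k\beta}+\frac{(2^k\ell_n)^{1/4}}{\sqrt n\,\gamma(2^k)}\Bigr\}.$$
The test does not depend on $\beta$ or $\gamma$. Our main result is the following.

**Theorem 5.** *Assume ⟨A1⟩ and ⟨A2⟩.*

1. *If $\int w^4dF<\infty$ and $E_{F,H}\psi_j(Y)\ne0$ for some $j$, then $W_S\to\infty$ in probability.*
2. *If $\varphi_H$ has no zero in $\Lambda$, the test is consistent against every law $F\ne F_0$ on $[0,1]$.*
3. *Fix $\gamma$, $L>0$, $0<\beta_1\le\beta_2$ and $\eta>0$. There is $D<\infty$ such that*
$$\limsup_{n\to\infty}\ \sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{H\in\mathcal H_M(\gamma)}\ \sup_{f\in\mathcal F(\beta,L,D\rho_n(\beta,\gamma))}P_{f,H}(W_S\le q_\alpha)\le\eta.$$

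The condition in part 2 holds for all normal, Laplace and gamma laws satisfying ⟨A2⟩. Since zeros are isolated, it also holds for all but countably many admissible rescalings of any given law.

For $\gamma(t)=c(1+t)^{-\sigma}$ with $\sigma\ge0$, take $2^k\asymp(n/\sqrt{\ell_n})^{2/(4\beta+4\sigma+1)}$. This bounds $\rho_n$ by a multiple of (1). For $\gamma(t)=c\exp(-Ct^r)$, take $2^k$ to be a small multiple of $(\log n)^{1/r}$. This gives $\rho_n=O((\log n)^{-\beta/r})$.

**Example 1 (continued).** Here $b_0=|\lambda|$. The test has the correct asymptotic level for every noise with a two-sided exponential moment of order greater than $4|\lambda|$. If the noise happens to be gamma with shape $\sigma$ and scale less than $1/(4|\lambda|)$, the test separates at the rate (1). If it happens to be normal, the test separates at the rate $(\log n)^{-\beta/2}$.

**Remark 6.** None of the restrictions in part 2 can simply be omitted. In each case below, $F*H=F_0*H'$ for some law $H'$ and some $F\neq F_0$. No test that is valid under $H'$ can then be consistent.

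(a) *Support of the signal.* Take $F=F_0*H_1$ with any nondegenerate $H_1$, and $H'=H_1*H$.

(b) *Common zeros.* Take $H=F_0$, any $F$, and $H'=F$.

(c) *Positivity at the endpoints.* Let $f_0=30x^2(1-x)^2$, and let $h$ be the standard normal density. For small $\eta>0$, both $f_0+\eta f_0''$ and $h+\eta h''$ are densities, and $(f_0+\eta f_0'')*h=f_0*(h+\eta h'')$.

(d) *Tails of the noise.* Let $h(y)=\frac a2e^{-a|y|}$ with $0<a<b_0$, and take $z\in\Lambda$ with $|\operatorname{Im}z|>a$. Restrict $\operatorname{Re}e^{-izx}$ and $\operatorname{Im}e^{-izx}$ to the half-line $x>0$ or $x<0$ on which they decay. Let $\kappa$ be a nonzero linear combination of the two with integral zero. Then $f_0*\kappa$ is bounded and nonzero, and it vanishes outside $[0,1]$ because $\varphi_0(z)=0$. Also $|\kappa*h|\le Ch$. For small $\eta$, all four factors in
$$(f_0+\eta f_0*\kappa)*h=f_0*(h+\eta\,\kappa*h)$$
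are densities. So the order of the exponential moment in ⟨A2⟩, which may be any number above $4b_0$, cannot be lowered below $b_0$.

## 7. Optimality of tests

We first show that the rates in Theorem 5 cannot be improved. For ordinary smooth noise we use the following condition.

⟨**B**⟩ $|\varphi_H(t)|\le C(1+|t|)^{-\sigma}$ for real $t$. Outside a bounded interval, $H$ has a smooth density $h$ with $|h^{(j)}|\le C_jh$ for all $j$.

Gamma laws of shape $\sigma$ satisfy ⟨B⟩, and so do Laplace laws with $\sigma=2$. The second requirement is automatic for bounded noise.

**Theorem 7.** *Fix $L>0$.*

1. *Let $H$ satisfy ⟨B⟩ with $\sigma\ge0$, let $0<\beta_1<\beta_2$, and let $r_n(\beta)$ denote the rate (1). There is $c>0$ such that all tests $\Phi_n$, even those that use $H$, satisfy*
$$\inf_{\beta\in[\beta_1,\beta_2]}\ \inf_{f\in\mathcal F(\beta,L,c\,r_n(\beta))}E_{f,H}\Phi_n\le E_{0,H}\Phi_n+o(1).$$
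2. *Let $H$ be standard normal, $M>\int w^4dH$ and $\beta>0$. There is $c>0$ such that all tests satisfy*
$$\inf_{f\in\mathcal F(\beta,L,c(\log n)^{-\beta/2})}E_{f,H}\Phi_n\le\sup_{H'\in\mathcal H_M}E_{0,H'}\Phi_n+o(1).$$

**Remark 8.** By part 1, ignorance of an ordinary smooth noise costs at most a constant factor in the separation. For normal noise it costs more. If the noise is known to be standard normal, Hermite polynomials in $Y$ give unbiased estimates of the first $J$ Legendre coefficients of $f-f_0$, with variances at most $J^{CJ}/n$. The rest of the expansion has norm $O(J^{-\beta})$. Taking $J=\lfloor c\log n/\ell_n\rfloor$ with small $c$ gives the faster rate $(\log n/\ell_n)^{-\beta}$. This gain from compact support is due to Meister (2007). Part 2 shows that it is lost when the noise is unknown.

We now turn to single directions, with fixed levels and with intermediate levels in the sense of Kallenberg (1983). Let $c_n(\alpha)$ be the smallest $c$ with $\sup_{H\in\mathcal H_M}P_{0,H}(W_S>c)\le\alpha$.

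**Theorem 9.** *Suppose that $\int w^4dH<M$, that the support of $H$ is a nondegenerate interval, and that $\varphi_H$ has no zero in $\Lambda$.*

1. *Under $P_{0,H}$,*
$$W_S=\frac1{nI_{u_0}^*}\Bigl(\sum_{i=1}^nl^*_{u_0}(Y_i)\Bigr)^2+o_P(1).$$
*Under the signal densities $f_0(1+tu_0/\sqrt n)$, the limit law of $W_S$ is $\chi^2_1$ with noncentrality $t^2I_{u_0}^*$.*
2. *Let $u$ be any direction and $f_n=f_0(1+\theta_nu)$, where $n\theta_n^2/\log^2n\to\infty$ and $\theta_n^2\log n\to0$. Let the levels $\alpha_n$ satisfy*
$$\frac{2\log(1/\alpha_n)}{n\theta_n^2I_u^*}\to\kappa\in(0,\infty).$$
*If $\kappa<1$, then $P_{f_n,H}(W_S>c_n(\alpha_n))\to1$. If $\kappa>1$, then every test of size at most $\alpha_n$ over $\mathcal H_M$ has power tending to zero at $(f_n,H)$.*

Thus the test reaches the best possible exponent of the level in all directions at once, even in comparison with tests designed for the given $u$ and $H$. This proves, for the present model and test, optimality of the kind that Langovoy (2007a) expected.

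## Appendix

We use two standard facts about Sobolev spaces (Lions and Magenes, 1972, Chapter 1). For $0\le s<1/2$, extension by zero is bounded from $\|\cdot\|_s$ to $\|\cdot\|_{s,\mathbb R}$. For $0<s\le\beta\le\beta_2$,
$$\|\delta\|_s\le C\|\delta\|^{1-s/\beta}\|\delta\|_\beta^{s/\beta}. \tag{10}$$

**Proof (Lemma 1).** Integration by parts gives
$$iz\varphi_0(z)=f_0(1)e^{iz}-f_0(0)-\int_0^1f_0'(x)e^{izx}dx. \tag{11}$$
Put $\mathcal E(z)=\max(1,e^{-\operatorname{Im}z})$. The integral is $o(\mathcal E(z))$ as $|z|\to\infty$: approximate $f_0'$ in $L^1$ by a smooth function and integrate by parts again.

The function $f_0(1)e^{iz}-f_0(0)$ is $2\pi$-periodic and has exactly the simple zeros $\zeta_k$. At distance at least $\eta$ from them, its modulus is at least $c_\eta\mathcal E(z)$. By Rouché's theorem, for each small $\eta$ and all large $|k|$, the disc $|z-\zeta_k|<\eta$ contains exactly one zero of $\varphi_0$, counted with multiplicity. There are no other zeros of large modulus.

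For large $k$, the circles in (2) stay at distance at least 1 from all $\zeta_j$. This gives (2). Finally, differentiate (11) at $z_k$ and apply Cauchy's estimate to the integral term. We get $|z_k\varphi_0'(z_k)|\to f_0(0)$. ∎

**Proof (Lemma 2).** *Part 1.* Since $\nu$ is real, $\varphi_\nu$ vanishes at all of $\Lambda$ with the full multiplicities. So $R=\varphi_\nu/\varphi_0$ is entire, and $R(0)=0$. On the circles in (2) we have $|R(z)|\le C|z|$. Hence $R$ is a multiple of $z$.

By (11), $\nu$ is a multiple of the measure with density $f_0'$, an atom $f_0(0)$ at 0, and an atom $-f_0(1)$ at 1. These atoms have opposite signs, so $\nu=0$.

*Part 2.* Let $\Delta_k$ be the disc of radius $\pi+b+1$ about $2\pi k$. For fixed $r\ge0$ and $0\le s<1/2$,
$$\sum_{k\in\mathbb Z}(1+|k|)^{2s}\sup_{\Delta_k}|\varphi_\delta^{(r)}|^2\le C\|\delta\|_s^2. \tag{12}$$
Indeed, each supremum is at most $C$ times the area integral of $|\varphi_\delta|^2$ over the concentric disc with radius larger by 1. These discs have bounded overlap and lie in a fixed strip. On the line $\operatorname{Im}z=y$, the function $\varphi_\delta$ is the Fourier transform of $e^{-yx}\delta(x)$ extended by zero. The $\|\cdot\|_{s,\mathbb R}$ norm of that function is at most $C\|\delta\|_s$. This proves (12).

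The discs $\Delta_k$ cover $\Lambda$, and each contains a bounded number of zeros, counted with multiplicity. So (12) gives the second assertion, and also $N_\infty(\delta)\le C\|\delta\|$.

By Parseval's identity, $\sum_k|\varphi_\delta(\zeta_k)|^2=\|e^{-\lambda x}\delta\|^2\ge c\|\delta\|^2$. By (12) with $r=1$ and $s=0$, for large $k_1$,
$$\sum_{|k|>k_1}|\varphi_\delta(z_k)-\varphi_\delta(\zeta_k)|^2\le C\sup_{|k|>k_1}|z_k-\zeta_k|^2\,\|\delta\|^2.$$
Fixing $k_1$ large enough, we obtain
$$\|\delta\|^2\le CN_\infty(\delta)^2+C\sum_{|k|\le k_1}|\varphi_\delta(\zeta_k)|^2. \tag{13}$$
Suppose that $\|\delta_i\|=1$, $\int\delta_i=0$ and $N_\infty(\delta_i)\to0$. By part 1, every weak limit point of the $\delta_i$ is zero. Then the finite sum in (13) also tends to zero, which is a contradiction. This proves the first assertion.

*Part 3.* The operator $\delta\mapsto(\int\psi_j\delta)_j$ is bounded from $L^2(0,1)$ to $\ell^2$. It annihilates $f_0$ and is bounded below on the complementary hyperplane $\int\delta=0$. So its kernel is spanned by $f_0$, and its range is closed.

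Let $z\in\Lambda$ with $\operatorname{Re}z>0$, and let $1\le l\le\operatorname{ord}(z)$. By the Paley–Wiener theorem, $\varphi_0(\zeta)/(\zeta-z)^l$ is the Fourier transform of a complex function in $L^2(0,1)$. This transform vanishes to order exactly $\operatorname{ord}(z)-l$ at $z$, and to the full order at every other zero.

A linear combination $\delta$ of these functions can therefore have any prescribed values $\varphi_\delta^{(r)}(z)$, $r<\operatorname{ord}(z)$. Replacing $\delta$ by $\delta+\bar\delta$ does not change the corresponding values at any zero in the right half-plane. So the range contains all finitely supported sequences, and it equals $\ell^2$. The map in part 3 is the adjoint operator. ∎

**Proof (Proposition 3).** By (4), $E_{0,H}[\psi_j(Y)\mid\varepsilon]=0$. So each $\psi_j$ has mean zero and is orthogonal to all $Bv$.

Conversely, let $\psi\in L^2(g)$ have these two properties. Then
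$$\int\psi(x+t)f_0(x)\,dx=0 \tag{14}$$
for $H$-almost all $t$. Let $J$ be the interior of the support of $H$. We have $g(y)\ge cH((y-1,y))$, and the right side is lower semicontinuous and positive on the open interval $J+[0,1]$. So $\psi$ is locally square integrable there. The left side of (14) is then continuous on $J$, and (14) holds for every $t\in J$.

Fix $t_0\in J$. By Lemma 2 and (3), $\psi=\sum a_j\psi_j$ on $[t_0,t_0+1]$ for some $a\in\ell^2$. By (6), the series converges in $L^2(g)$ and locally in $L^2(\mathbb R)$. The difference $\tilde\psi=\psi-\sum a_j\psi_j$ satisfies (14) on $J$ and vanishes on $[t_0,t_0+1]$. Hence
$$\int_0^t\tilde\psi(t_0+1+s)\,f_0(1-(t-s))\,ds=0\qquad\text{for } t>0,\ t_0+t\in J.$$
We apply Titchmarsh's (1926) theorem: if the convolution of two locally integrable functions on $[0,\tau)$ vanishes there, and one of them does not vanish almost everywhere on any interval $(0,\eta)$, then the other vanishes almost everywhere on $(0,\tau)$. Thus $\tilde\psi=0$ on the part of $J+[0,1]$ to the right of $t_0+1$. The reflected argument applies to the left of $t_0$. So $\psi\in\mathcal S$. ∎

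**Proof (Theorem 4).** All bounds below are uniform over $\mathcal H_M$.

*Step 1: the statistics $W_1$ and $W_2$.* Fix $k\in\{1,2\}$ and condition on the pilot sample. Let $\xi_i$, $i>n_0$, be the variables $\hat l_k(Y_i)$ divided by their standard deviation. They are independent and identically distributed with mean 0 and variance 1. By (7), $\mu_4=E\xi_i^4\le C\log n$. The Berry–Esseen theorem for $\sum\xi_i$ and Chebyshev's inequality for $\sum\xi_i^2$ give uniform convergence of $W_k$ to $\chi_1^2$. In particular, $P(W_2>\pi(2,n))\to0$.

*Step 2: a tail bound for $Z_T$.* We use the martingale decomposition of Hall (1984) and the exponential method of Freedman (1975). Put $G(y,y')=\Psi_T(y)^\top\Sigma_T\Psi_T(y')$ and $v=EK_T(Y_1,Y_2)^2$. By (7),
$$v=\operatorname{tr}\Sigma_T^2\le CT,\qquad EG(Y_1,Y_2)^2=\operatorname{tr}\Sigma_T^4\le CT,$$
$$EG(Y_1,Y_1)^2\le CT^2,\qquad EK_T(Y_1,Y_2)^4\le CT^3.$$
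The variables $D_j=\sum_{i<j}K_T(Y_i,Y_j)$ are martingale differences with sum $Q_T$. The sum of their conditional variances is
$$V=\sum_i(n-i)G(Y_i,Y_i)+2\sum_{i<j}(n-j)G(Y_i,Y_j).$$
The terms are uncorrelated, because $EG(y,Y)=0$. Thus $EV\le n^2v/2$ and $\operatorname{Var}V\le C(n^3T^2+n^4T)$. With $\bar v=T+v$,
$$P(V>n^2\bar v)\le C(1/n+1/T).$$
Conditioning on $Y_j$ gives $ED_j^4\le C(nT^3+n^2T^2)$. For $x\ge1$, put $\tau=x/(n\sqrt{\bar v})$. Then
$$P(\max_j\tau D_j>1)\le Cx^4(1/n+T/n^2).$$
Since $e^y\le1+y+y^2$ for $y\le1$, successive conditioning gives
$$E\exp\Bigl\{\sum_j\min(\tau D_j,1)-\tau^2V\Bigr\}\le1.$$
Therefore the event $\{Q_T\ge2xn\sqrt{\bar v},\ V\le n^2\bar v,\ \max_j\tau D_j\le1\}$ has probability at most $e^{-x^2}$.

The variance formula for U-statistics gives $\operatorname{Var}\hat v_T\le C(T^2/n+T^3/n^2)$. So $T+\hat v_T\ge\bar v/4$ except with probability $C(1/n+T/n^2)$. Altogether,
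$$P(Z_T>4x)\le e^{-x^2}+Cx^4(1/n+T/n^2)+C/T. \tag{15}$$

*Step 3: part 1.* Apply (15) with $T=2^k$ and $x=\pi(k,n)/4$. Then $e^{-x^2}=(k\log n)^{-9/4}$ and $x^4\le C\ell_n^2$. For fixed $k_1\ge3$,
$$\sum_{k_1<k\le d(n)}P(W_k>\pi(k,n))\le C(\log n)^{-9/4}+C\ell_n^2/\log n+C2^{-k_1}.$$
For each $3\le k\le k_1$, the probability tends to zero because $EZ_T^2\le v/(2T)\le C$. Let $n\to\infty$ and then $k_1\to\infty$. With probability tending to one, $W_k\le\pi(k,n)$ for all $k\ge2$. Since $W_1\ge0$, on this event $S=1$. Step 1 completes the proof of part 1.

*Step 4: part 2.* Since $t_n>\log n$, the event $W_S\ge t_n$ implies $\max(W_1,W_2)\ge t_n$. We use the variables $\xi_i$ of Step 1 and a truncation as in Shao (1997). Put $x=\sqrt{t_n}$, so that $\mu_4x^2/n_1\to0$. Fix $\eta\in(0,1)$ and put
$$\tau=\eta\sqrt{n_1}/x,\qquad N=\#\{i:\xi_i>\tau\},\qquad V_1^2=\sum\xi_i^2.$$
The binomial Chernoff bound and the lower-tail bound for sums of nonnegative variables give
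$$P(N>\eta^2x^2)\le\Bigl(\frac{e\mu_4x^2}{\eta^6n_1}\Bigr)^{\eta^2x^2},\qquad P(V_1^2<(1-\eta)n_1)\le e^{-\eta^2n_1/(2\mu_4)}.$$
Both bounds are at most $e^{-x^2}$ for large $n$.

By the Cauchy–Schwarz inequality, $\sum\xi_i\le\sum\min(\xi_i,\tau)+V_1\sqrt N$. Outside the two events above, $\sum\xi_i\ge xV_1$ therefore implies
$$\sum\min(\xi_i,\tau)\ge(1-\eta)^{3/2}x\sqrt{n_1}.$$
By the one-sided Bernstein inequality, this has probability at most $\exp\{-(1-\eta)^3x^2/(2+2\eta)\}$. Apply the same argument to $-\xi_i$, and let $\eta\downarrow0$. ∎

**Proof (Theorem 5).** Put $U_T=Q_T/\binom n2$, $\mu=E_{F,H}\Psi_T(Y)$ and $v=E_{F,H}K_T(Y_1,Y_2)^2$. Then $EU_T=|\mu|^2$ and
$$Z_T=\frac{(n-1)U_T}{2\sqrt{T+\hat v_T}}. \tag{16}$$

*Part 1.* Fix $T=2^k$, $k\ge3$, with $\mu\ne0$. The moment assumptions give $v<\infty$. By the law of large numbers for U-statistics, $U_T\to|\mu|^2$ and $\hat v_T\to v$. So $W_k=\log n$ with probability tending to one, and (9) applies.

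*Part 2.* The measure $F-F_0$ has mass zero and no negative atoms. By Lemma 2, $\int\Psi_T\,d(F-F_0)\ne0$ for some $T$. The matrix $\bar A_T$ is invertible. So $\mu\neq0$ by (5), and part 1 applies.

*Part 3.* Let $T=2^k$ attain the minimum in $\rho_n$. Put $\delta=f-f_0$ and $s=\min(\beta_1,1/4)$. Since $\|\delta\|\ge DT^{-\beta}$, inequality (10) gives
$$T^{-s}\|\delta\|_s\le C(L/D)^{s/\beta}\|\delta\|.$$
For large $D$, Lemma 2 then gives $N_T(\delta)\ge c\|\delta\|$.

At a simple zero, $\bar A_T$ acts as multiplication by $\varphi_H(z)$. The finitely many other blocks have inverses that are bounded uniformly over $\mathcal H_M(\gamma)$. So (5) yields
$$|\mu|^2\ge c\gamma(T)^2\|\delta\|^2\ge cD^2\sqrt{T\ell_n}/n. \tag{17}$$

Next, (6) and the inequality $2f(x)f(x')\le f(x)^2+f(x')^2$ give
$$\iint K_T(x+t,x'+t')^2f(x)f(x')\,dx\,dx'\le CTw(t)^2w(t')^2\|f\|^2.$$
Since $\|f\|\le\|f_0\|+L$, we have $v\le CT$. The matrix $E_{f,H}\Psi_T\Psi_T^\top$ has Hilbert–Schmidt norm $\sqrt v$, so $E\langle\mu,\Psi_T(Y)\rangle^2\le|\mu|^2\sqrt v$. By (17),
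$$\frac{\operatorname{Var}U_T}{|\mu|^4}\le\frac{4\sqrt v}{n|\mu|^2}+\frac{2v}{n(n-1)|\mu|^4}\le\frac C{\sqrt{\ell_n}}.$$
Thus $U_T\ge|\mu|^2/2$ with probability tending to one. By Markov's inequality, $T+\hat v_T\le CT/\eta$ with probability at least $1-\eta$, where we may assume $\eta<1$.

On these two events, (16) and (17) give $Z_T\ge cD^2\sqrt{\eta\ell_n}$. For large $D$ and $n$, inequality (9) then gives $W_S\ge\sqrt{\ell_n}>q_\alpha$. All bounds are uniform in $\beta$, $H$ and $f$. ∎

**Proof (Theorem 7).** Fix an integer $r\ge1$, with $r\ge\sigma$ in part 1. Let $\omega$ be the $r$-th derivative of a nonzero smooth function with compact support in $(0,1)$. For $N=2^k\ge4$ and $\xi\in\mathbb R^{N/2}$, put
$$\delta_{N,\xi}(x)=\sum_{N/4\le j<3N/4}\xi_j\,\omega(Nx-j).$$
This function has integral zero and is supported in $I=[1/4,3/4]$. Moreover,
$$\|\delta_{N,\xi}\|=\|\omega\|N^{-1/2}|\xi|,\qquad\|\delta_{N,\xi}\|_{s,\mathbb R}\le CN^{s-1/2}|\xi| \tag{18}$$
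for $s$ in any bounded subset of $[-r,\infty)$. The inequality is immediate for $s=-r$ and for integers $s\ge0$. Interpolation gives the other values.

*Part 1.* We first show that every $\delta\in L^2$ supported in $I$ satisfies
$$\int(\delta*H)^2/g\le C\|\delta\|_{-\sigma,\mathbb R}^2. \tag{19}$$
The function $\delta*H$ vanishes outside the closed set $I+\operatorname{supp}H$. On that set, the lower semicontinuous function $H((y-1,y))$ is positive. So $g$ is bounded below on its intersection with any interval $[-a,a]$. Plancherel's identity and ⟨B⟩ then bound the integral over $[-a,a]$.

Take $a$ large and $|y|>a$. The bound $|h'|\le C_1h$ gives $\sup_{x\in[0,1]}h(y-x)\le Cg(y)$. Let $\chi$ be a smooth function supported in $(0,1)$ and equal to 1 on $I$. Then
$$|\delta*H(y)|\le\|\delta\|_{-r,\mathbb R}\,\|\chi\,h(y-\cdot)\|_{r,\mathbb R}\le C\|\delta\|_{-\sigma,\mathbb R}\,g(y).$$
This proves (19).

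We now mix over scales, as in Spokoiny (1996). For dyadic $N$, define $\beta(N)$ by
$$N^{2\beta(N)+2\sigma+1/2}=n/\sqrt{\ell_n},$$
so that $r_n(\beta(N))=N^{-\beta(N)}$. There are $J\asymp\log n$ values of $N$ with $\beta(N)\in[\beta_1,\beta_2]$. Choose one of them uniformly, choose independent uniform signs $\xi_j$, and put
$$f=f_0+\kappa N^{-\beta(N)}\delta_{N,\xi}.$$
By (18), for small fixed $\kappa>0$ and large $n$, this is a density in $\mathcal F(\beta(N),L,c\kappa\,r_n(\beta(N)))$.

Consider two such densities $f,f'$, with parameters $(N,\xi)$ and $(N',\xi')$. The $P_{0,H}$-expectation of the product of their likelihood ratios is
$$\Bigl(1+\int\frac{((f-f_0)*H)\,((f'-f_0)*H)}g\Bigr)^n\le\exp(\xi^\top\Gamma\xi'),$$
where $\xi^\top\Gamma\xi'$ is $n$ times the integral. By (18) and (19),
$$\|\Gamma\|\le C\kappa^2\sqrt{\ell_n}\,(NN')^{-1/4}\to0.$$
The rank of $\Gamma$ is at most $\min(N,N')$. For $N=2^k$ and $N'=2^{k'}$, it follows that
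$$\operatorname{tr}\Gamma^\top\Gamma\le C\kappa^4\ell_n2^{-|k-k'|/2}.$$

Let $\mathcal Z$ be a standard normal vector. Using $\cosh x\le e^{x^2/2}$ twice, for large $n$ we get
$$Ee^{\xi^\top\Gamma\xi'}\le Ee^{|\Gamma^\top\xi|^2/2}=Ee^{\xi^\top\Gamma\mathcal Z}\le Ee^{|\Gamma\mathcal Z|^2/2}=\det(\mathrm{Id}-\Gamma^\top\Gamma)^{-1/2}\le e^{\operatorname{tr}\Gamma^\top\Gamma}.$$
Choose $\kappa$ so that $C\kappa^4\le1/2$. Separate the pairs with $|k-k'|\le\ell_n$ from the others. The second moment of the mixture likelihood ratio is then at most
$$\frac{(2\ell_n+1)\sqrt{\log n}}J+\exp(\ell_n2^{-\ell_n/2})\longrightarrow1.$$
So the total variation distance between the mixture and $P_{0,H}$ tends to zero. This proves part 1.

*Part 2.* Let $h$ be the standard normal density, and let $T$ be a large odd multiple of $\pi$. Impose on $\xi$ the linear conditions
$$N_T(\delta_{N,\xi})=0,\qquad\int x^j\delta_{N,\xi}(x)\,dx=0\quad(0\le j<T).$$
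There are at most $CT$ of them. Choose a dyadic $N\asymp T$ such that $N/4$ exceeds their number. Let $\xi$ be a vertex of the polytope that they cut from $[-1,1]^{N/2}$. At least $N/4$ of its coordinates equal $\pm1$.

Put $\delta=\kappa N^{-\beta}\delta_{N,\xi}$ with small fixed $\kappa>0$. By (18), $f=f_0+\delta$ belongs to $\mathcal F(\beta,L,cT^{-\beta})$ for large $T$. We construct a noise under which the null signal imitates $f*h$.

The function $R=\varphi_\delta/\varphi_0$ is analytic on $|z|\le T$, and $|R|\le CT$ there by (2). It is real on the imaginary axis. Hence
$$R(z)=\sum_{j\ge T}r_j(iz)^j,\qquad r_j\in\mathbb R,\quad|r_j|\le CT^{1-j}.$$
Let $R_J$ be the partial sum up to $J=\lfloor T^2/16\rfloor$, and put
$$p=\sum_{T\le j\le J}r_j\mathrm{He}_j,$$
where $\mathrm{He}_j(y)=\int(y+ix)^jh(x)\,dx$ are the Hermite polynomials. Then $\varphi_{hp}(t)=e^{-t^2/2}R_J(t)$ and $\int hp=0$. The bound $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$ and orthogonality give
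$$\sup_{|y|\le T/4}|p(y)|\le CT2^{-T},\qquad\int p^2h=\sum r_j^2\,j!\le CT^216^{-T}.$$
Let $\tilde h$ be the density proportional to $h(1+p)1_{[-T/4,T/4]}$. By the Cauchy–Schwarz inequality, $\|\tilde h-h(1+p)\|_{L^1}\le Ce^{-T^2/64}$. Also $\tilde h\le(1+o(1))h$, so the corresponding law belongs to $\mathcal H_M$ for large $T$.

It remains to bound $\Delta=\delta*h-f_0*(hp)$, whose Fourier transform is
$$e^{-t^2/2}\bigl(\varphi_\delta(t)-\varphi_0(t)R_J(t)\bigr).$$
For $|t|\le T/2$, the bracket has modulus at most $|R(t)-R_J(t)|\le CT2^{-J}$. For $|t|>T/2$, we have $|\varphi_\delta(t)|\le2$ and
$$|R_J(t)|\le CT(2|t|/T)^J\le CTe^{t^2/8}.$$
So $\|\Delta\|\le Ce^{-cT^2}$. Since $\int|y|\,|\Delta(y)|\,dy\le C$, we have $\|\Delta\|_{L^1}\le\sqrt{2a}\,\|\Delta\|+C/a$ for every $a>0$. Optimizing over $a$ and combining the bounds gives
$$\|f*h-f_0*\tilde h\|_{L^1}\le Ce^{-c'T^2}.$$
Choose $T\asymp\sqrt{\log n}$ so that the right side is at most $n^{-2}$. The laws of the two samples are then within $1/n$ in total variation. ∎

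**Proof (Theorem 9).** Throughout, $T=\log n$.

*Part 1.* Under $P_{0,H}$, second moment bounds give
$$\|\hat\Sigma-\Sigma_T\|=O_P(T/\sqrt{n_0}),\qquad|\hat m-m_T(u_0)|=O_P(T^{3/2}/\sqrt{n_0}).$$
By (7) and (8), $\hat l_1\to l_{u_0}^*$ in $L^2(g)$, in probability. Both functions have mean zero. Conditioning on the pilot sample, and using (7) and $n_0=o(n)$, we obtain
$$\frac1{\sqrt n}\sum_{i>n_0}\hat l_1(Y_i)=\frac1{\sqrt n}\sum_{i=1}^nl_{u_0}^*(Y_i)+o_P(1),\qquad\frac1n\sum_{i>n_0}\hat l_1(Y_i)^2=I_{u_0}^*+o_P(1).$$
Theorem 4 now gives the expansion of $W_S$.

The family $g(1+\theta\dot l_{u_0})$ has a bounded score, so it is locally asymptotically normal. Since $\int l_{u_0}^*\dot l_{u_0}g=I_{u_0}^*$, Le Cam's third lemma gives the noncentral limit.

*Part 2, $\kappa<1$.* The observations have density $g(1+\theta_n\dot l_u)$, and $\dot l_u$ is bounded. So
$$E\Psi_T(Y)=\theta_nm_T(u),\qquad\|E\Psi_T(Y)\Psi_T(Y)^\top-\Sigma_T\|=O(|\theta_n|),$$
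and the fourth moment bounds in (7) remain valid. Hence $\|\hat\Sigma-\Sigma_T\|=o_P(1)$, and
$$|\hat\mu-\theta_nm_T(u)|=O_P(\sqrt{T/n_0})=O_P(\log n/\sqrt n)=o_P(|\theta_n|).$$
It follows that $|\theta_n^{-1}\hat\Sigma^{-1}\hat\mu-a_T(u)|=o_P(1)$.

Condition on the pilot sample. By (8), the variables $\hat l_2(Y_i)/\theta_n$, $i>n_0$, have mean $\theta_n(I_u^*+o_P(1))$, second moment $I_u^*+o_P(1)$, and fourth moment $O_P(\log n)$. Chebyshev's inequality gives
$$W_2=n\theta_n^2I_u^*(1+o_P(1)).$$
By (9), $W_S\ge n\theta_n^2I_u^*(1+o_P(1))$. On the other hand, part 2 of Theorem 4 gives
$$c_n(\alpha_n)\le(2+o(1))\log(1/\alpha_n)=(\kappa+o(1))\,n\theta_n^2I_u^*.$$
So the power tends to one.

*Part 2, $\kappa>1$.* By Proposition 3, there is a bounded $v$ with $\int v\,dH=0$ and
$$I':=\int(\dot l_u-Bv)^2g<\kappa I_u^*.$$
For large $n$, the law $H_n=(1+\theta_nv)H$ belongs to $\mathcal H_M$. The log likelihood ratio of $P_{f_n,H}$ to $P_{0,H_n}$ is
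$$\mathcal L_n=\sum_{i=1}^n\log\frac{1+\theta_n\dot l_u(Y_i)}{1+\theta_nBv(Y_i)}.$$
Both scores are bounded. By Taylor expansion, under $P_{f_n,H}$ the variable $\mathcal L_n$ has mean $n\theta_n^2(I'/2+o(1))$ and variance $O(n\theta_n^2)$.

Put $t_n=n\theta_n^2(I'+\kappa I_u^*)/4$. Every test with $E_{0,H_n}\Phi_n\le\alpha_n$ satisfies
$$E_{f_n,H}\Phi_n\le P_{f_n,H}(\mathcal L_n>t_n)+e^{t_n}\alpha_n,$$
and both terms tend to zero. ∎
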